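# The size of exact solutions of rank-constrained semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for rank-constrained semidefinite programming encode a minimizer by a rational parametrization, at a cost essentially quadratic in a bound on the algebraic degree $\delta$. We ask whether a better choice of the parameter can shorten this encoding substantially. Fix the matrix size $m$, the number $n$ of variables and the rank of the minimizer, with $\delta\ge3$, and let the bit size $\tau$ of the input grow. For every algorithm made of a bounded number of field operations and sign tests, and for almost all inputs with a minimizer of that rank, the eliminating polynomial has degree at least $\delta$ and height at least $\delta\tau/m^4$. Height $(n+1)\delta\tau+O(1)$ is attained. For fixed $n$, large $m$ and any rank bound compatible with generic feasibility, this polynomial occupies $\Omega(m^{2n-4}\tau)$ bits on a positive proportion of the inputs. Assuming the $abc$ conjecture, the degree and height bounds hold for every parametrization, however it is computed, at almost all integer points of certain general lines of inputs. The proofs rest on a lower bound for the gonality of the curve of critical points.

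## 1. Introduction

### 1.1. Problem statement

Let $A(x)=A_0+x_1A_1+\cdots+x_nA_n$, where the $A_i$ are symmetric integer matrices of size $m$, and let $c\in\mathbb Z^n$. We study the exact solutions of

$$
(\mathrm{SDP})_r\qquad \inf_{x\in\mathbb R^n}\ c^Tx\quad\text{s.t.}\quad A(x)\succeq0,\quad \operatorname{rank}A(x)\le r .
$$

For generic data, the algorithm of Naldi (2018) returns a *rational parametrization* of a finite set $S$ containing the minimizers. This is a list $q,q_0,\dots,q_n\in\mathbb Z[T]$, with $q$ squarefree and coprime to $q_0$, such that

$$
t\longmapsto\big(q_1(t)/q_0(t),\dots,q_n(t)/q_0(t)\big)
$$

is a bijection from the complex roots of $q$ onto $S$. We do not require the parameter $t$ to be a linear form in $x$, nor $S$ to be minimal.

All logarithms are in base two. We measure $q=\sum a_iT^i$ by its degree and by

$$
\operatorname{ht}(q)=\log\|q\|_2,\qquad \operatorname{bits}(q)=\sum_i\log\max(1,|a_i|).
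$$

Our aim is to determine how small these quantities can be.

### 1.2. Contribution

Let $p$ be the rank of the minimizer and let $\delta=\delta(n,m,p)$ be the algebraic degree of semidefinite programming. We assume $1\le p\le m-1$ and $\delta\ge3$.

We call an algorithm *algebraic* if, for fixed $(m,n,r)$, it is a finite computation tree over $\mathbb Q$ with field operations and sign tests, followed by the clearing of denominators. The tree may be arbitrarily large. Naldi's algorithm is algebraic once its random choices are fixed.

Consider inputs with entries in $[-B,B]$, and let $B\to\infty$ with $m,n$ fixed. We prove the following.

- For every algebraic algorithm and almost all inputs, an output containing a minimizer of rank $p$ has $\deg q\ge\delta$ and $\operatorname{ht}(q)\ge\delta m^{-4}\log B$. Some algebraic algorithm attains degree $\delta$ and height $(n+1)\delta\log B+O(1)$. So the least product of degree and height is $\delta^2\log B$, up to a factor polynomial in $m$.
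- On a positive proportion of the inputs, the number of bits actually written is also quadratic. It is at least $\delta^2\log B/(64m^4)$ when $n=\binom{m-p+1}2$. It is $\Omega_n(m^{2n-4}\log B)$ when $n$ is fixed, $m$ is large and $\binom{m-r+1}2\le n$.
- Under the $abc$ conjecture, the degree and height bounds hold for *every* parametrization, at almost all integer points of the general lines of inputs defined in Section 2.3.

These results concern the size of integer parametrizations, and hence bit complexity. They do not bound the number of unit-cost operations, and they do not apply to other encodings of the minimizer. The thresholds on $B$ are not made explicit.

### 1.3. Motivations

The complexity bound in Naldi (2018, Section 5) is quadratic in a multilinear Bézout number. For fixed $n$ it reads $m^{2n+O(\sqrt n)}$ arithmetic operations. In the experiments of that paper the output degree equals $\delta$, and this is offered as evidence of optimality. The degree, however, explains only one of the two factors in the quadratic cost.

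The second factor can disappear for special programs. Let $b$ be a prime, and maximize a linear form with positive coefficients subject to $x_1^2\le b$ and $x_{i+1}^2\le x_i$. The optimum has degree $2^n$. Yet the parameter $t=x_n$ gives $q=T^{2^n}-b$ and $x_i=t^{2^{n-i}}$, of height about $\log b$. If generic programs had a hidden parameter of this kind, their solutions could be written in size nearly linear in $\delta$.

### 1.4. Previous work

The number $\delta$ was introduced by Nie, Ranestad and Sturmfels (2010), and computed by Graf von Bothmer and Ranestad (2009). The bound $\deg q\ge\delta$ is a consequence of their description. For the parametrizations of Rouillier (1999) with a linear parameter, upper bounds on the height are given by Safey El Din and Schost (2018) and by Giménez and Matera (2019). Corniquel (2026) treats parametric systems. We know of no earlier lower bound of the right order for arbitrary parameters.

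Choosing a parameter means choosing a generator of a number field $\mathbb K$. Small generators were studied by Ruppert (1998) and by Vaaler and Widmer (2013, 2015). The general lower bound, due to Mahler (1964) and Silverman (1984), is a height of about $\log|\operatorname{disc}\mathbb K|/(2\delta-2)$. For our fields this is only $m^{O(1)}\log B$, so it misses the factor $\delta$. The improvements of Vaaler and Widmer (2015) use subfields or count fields by discriminant. We use the gonality of a curve instead.

Gonality bounds for complete intersections by means of Bogomolov's inequality are due to Lazarsfeld (1997); see also Hotchkiss, Lau and Ullery (2020). Paoletti (1995) extended pencils from a divisor to the ambient variety in the same way. Our Lemma 4 is a version of their argument. We iterate it, which avoids Noether–Lefschetz theory.

### 1.5. Outline of main results

Section 2 realizes the critical points along a line of inputs as a curve in a conormal variety. Section 3 proves that this curve has gonality greater than $\delta/m^4$ (Theorem 5). Section 4 turns gonality into a lower bound for all generators of the fields in its fibers (Proposition 7).

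The lower bounds on the output are Theorems 10 and 11, and the upper bound is Proposition 12. Section 6 constructs programs with many real critical points and deduces the bounds on the number of bits (Corollary 14).

## 2. Preliminaries

### 2.1. General notation

Put $k=m-p$ and $N=\binom{m+1}2$. Let $\mathbb S$ be the space of complex symmetric matrices of size $m$, with $\langle X,W\rangle=\operatorname{tr}XW$. *General* means outside a proper algebraic subset.

The *gonality* $\operatorname{gon}(Y)$ of an irreducible curve is the least degree of a nonconstant complex rational function on it. A *pencil* is a two-dimensional space of sections of a line bundle.

We write $M(P)$ for the Mahler measure and $h$ for the absolute logarithmic height. If $t$ has degree $\delta$ and primitive minimal polynomial $P\in\mathbb Z[T]$, then $\log M(P)=\delta h(t)$.

### 2.2. Representation via the conormal variety

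Let $\mathbb G$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb C^m$, and set

$$
Z=\{(K,[X],[W])\in\mathbb G\times\mathbb P\mathbb S\times\mathbb P\mathbb S\ :\ XK=0,\ \operatorname{im}W\subset K\}.
$$

If $\mathcal K$ is the tautological bundle, $Z$ is the fiber product of $\mathbb P(S^2\mathcal K^\perp)$ and $\mathbb P(S^2\mathcal K)$ over $\mathbb G$. It is smooth and irreducible of dimension $N-2$. The triples with $\operatorname{rank}X=p$ and $\operatorname{rank}W=k$ form an open $\mathrm{SL}_m$-orbit $Z^\circ$.

Let $G,H_1,H_2$ be the hyperplane classes of the three factors. By Nie, Ranestad and Sturmfels (2010) and Graf von Bothmer and Ranestad (2009), the number

$$
\delta_j:=\delta(j,m,p)=H_1^{N-j-1}H_2^{j-1}
$$

is positive exactly in the Pataki range $\binom{k+1}2\le j\le N-\binom{p+1}2$. We have $\delta=\delta_n$.

For subspaces $U\subset L\subset\mathbb S$, let $Z(U,L)\subset Z$ be defined by $X\in L$ and $W\in U^\perp$.

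**Lemma 1.** *Let $U\subset L$ be general subspaces of prescribed dimensions.*

1. *$Z(U,U)$ is empty.*
2. *If $\dim U=j-1$ and $\dim L=j+1$, then $Z(U,L)$ consists of $\delta_j$ reduced points of $Z^\circ$.*
3. *Suppose $\dim U=j-1$, $\dim L=j+2$ and $\delta_j\delta_{j+1}>0$. There is a chain of smooth irreducible varieties*
$$Y=Z(U,L)=Z_1\subset Z_2\subset\dots\subset Z_{N-2}=Z,$$
*each a divisor of class $H_1$ or $H_2$ in the next. Moreover $H_1\cdot Y=\delta_j$ and $H_2\cdot Y=\delta_{j+1}$.*

*Proof.* Point 1 is trivial if $U=0$ or $U=\mathbb S$. Otherwise, fix a point of $Z$. Since $\langle X,W\rangle=0$, the subspaces with $X\in U\subset W^\perp$ have codimension $N-1>\dim Z$ in their Grassmannian. This proves Point 1.

To obtain $Z(U,L)$, first impose $\langle u,W\rangle=0$ for the elements $u$ of a general basis of $U$. On the resulting variety, $X\bmod U$ never vanishes, by Point 1. Then impose $X\in L$, one general hyperplane containing $U$ at a time. Each step takes a general member of a base-point-free system, so Bertini's theorem gives smoothness and Point 2.

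In Point 3, each system $H$ that we use satisfies $H\cdot Y>0$. Its square is therefore numerically nonzero on the variety being cut, and its image has dimension at least two. Bertini's theorem gives irreducibility. ∎

### 2.3. Critical points

A *critical point of rank $p$* of an input $a=(A,c)$ is a point $x\in\mathbb C^n$ with $\operatorname{rank}A(x)=p$ for which some $W\in\mathbb S$ satisfies

$$
A(x)W=0,\qquad \langle A_i,W\rangle=c_i\quad(1\le i\le n).
$$

Put $L=\langle A_0,\dots,A_n\rangle$ and $U=\{\sum_{i\ge1}x_iA_i: c^Tx=0\}$. Let $a$ be general.

Since $Z(L,L)=\emptyset$, the multiplier $W$ is determined by $x$. For the same reason, the variety $\mathcal D_p=\{x:\operatorname{rank}A(x)\le p\}$ is cut out transversally at its points of rank $p$. The critical points correspond bijectively to $Z(U,L)$, so there are $\delta$ of them.

By Naldi (2018, Section 3), a minimizer of $(\mathrm{SDP})_r$ of rank $p$ is a local minimizer on $\mathcal D_p\cap\mathbb R^n$. It is therefore a critical point.

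The triples $(a,x,W)$ with $\operatorname{rank}W=k$ form an irreducible variety. Indeed, one chooses $A_1,\dots,A_n,x$ freely and $(A(x),W)$ in one $\mathrm{GL}_m$-orbit, and these determine $A_0$ and $c$. Hence the critical points of the generic input are conjugate over $\mathbb C(a)$.

Call a real critical point *optimal* if $A(x)\succeq0$, $W\succeq0$ and $\operatorname{rank}W=k$. By weak duality, it minimizes $(\mathrm{SDP})_r$ for every $r\ge p$. For general $a$ it is the only minimizer, since a second one would produce a segment of critical points. Optimal triples form a nonempty open subset of the smooth real points of the variety above. Hence they occur on a nonempty open set of real inputs.

We use the following *lines of inputs* $a(s)$.

- If $n<N-\binom{p+1}2$, replace $A_0$ by $sA_0+A_0'$. Put $Y=Z(U,L+\mathbb CA_0')$ and $j=n$.
- If $n=N-\binom{p+1}2$, replace $c$ by $sc+c'$. Put $Y=Z(U',L)$ and $j=n-1$, where $U'\subset U$ is defined by $c'^Tx=0$.

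For a general line, Lemma 1(3) applies and $\delta\in\{\delta_j,\delta_{j+1}\}$. We call $Y$ the *critical curve*. The coordinate $s$ defines a morphism $f:Y\to\mathbb P^1$ of degree $\delta$. For all but finitely many $s$, its fiber is the set of critical points of $a(s)$. The fiber at infinity is the set of critical points of $(A,c)$, so $f$ is unramified there.

## 3. From the critical curve to the conormal variety

We show that a pencil of small degree on $Y$ would extend to $Z$, and that $Z$ has no such pencil. Put $\Delta=2\delta/m^2$. The class of $Y$ is a product of nef classes, so it meets every effective divisor nonnegatively.

**Lemma 2.** *The numbers $G\cdot Y$, $H_1\cdot Y$ and $H_2\cdot Y$ are at least $\Delta$.*

*Proof.* The bundles $\mathcal Q_1=\mathcal O^N/S^2\mathcal K^\perp$ and $\mathcal Q_2=\mathcal O^N/S^2\mathcal K$ on $\mathbb G$ are globally generated. Their first Chern classes are $(p+1)G$ and $(k+1)G$. Put $u=j-\binom{k+1}2$ and $w=pk-1-u$. Pushing forward to $\mathbb G$ gives

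$$
G\cdot Y=G\,c_w(\mathcal Q_1)\,c_u(\mathcal Q_2),\qquad H_2\cdot Y=c_w(\mathcal Q_1)\,c_{u+1}(\mathcal Q_2).
$$

The polynomial $c_1c_u-c_{u+1}$ is zero or a Schur polynomial. Schur classes of globally generated bundles are nonnegative on effective cycles (Fulton, 1998, Example 12.1.7). Therefore $(k+1)G\cdot Y\ge H_2\cdot Y$. By symmetry, $(p+1)G\cdot Y\ge H_1\cdot Y$. It follows that $G\cdot Y\ge\delta/m\ge\Delta$.

The determinant of $X$ on $\mathbb C^m/K$ is a nonzero section of $pH_1-2G$. The determinant of $W\in S^2K$ is a nonzero section of $kH_2-2G$. So $H_i\cdot Y\ge 2(G\cdot Y)/m\ge\Delta$ for $i=1,2$. ∎

**Lemma 3.** *If a divisor $D$ on $Z$ has $h^0(D)\ge2$, then $D\cdot Y\ge\Delta$.*

*Proof.* The group $\mathrm{SL}_m$ acts on $H^0(D)$. Since it has an open orbit in $Z$, the invariants have dimension at most one. So there is a nontrivial irreducible summand.

Let $\Gamma$ be the upper triangular subgroup. The divisor of a highest weight vector of this summand is $\Gamma$-stable but not $\mathrm{SL}_m$-stable. Hence it has a prime component with the same property. We show that such a component has class $G$, $iH_1$ or $iH_2$ with $i\ge1$. Lemma 2 then concludes the proof.

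Let $\Pi$ be the prime divisor, of class $G$, on which $K$ meets $\langle e_1,\dots,e_p\rangle$. Its complement is the product of an affine space and two projective spaces. Their coordinates are the leading $p\times p$ block of $X$ and the trailing $k\times k$ block of $W$.

By Cholesky factorization, $\Gamma$ is transitive on the subset where the leading minors of the first block and the trailing minors of the second are nonzero. These minors are irreducible polynomials. The two full determinants define $\mathrm{SL}_m$-stable divisors.

The minors of $X$ of order $i<p$, and those of $W$ of order $i<k$, do not vanish identically on $\Pi$. Indeed, for a general point of $\Pi$, the line $K\cap\langle e_1,\dots,e_p\rangle$ is not in $\langle e_1,\dots,e_{p-1}\rangle$, and the dual statement holds for $W$. So these minors define prime divisors of classes $iH_1$ and $iH_2$. Together with $\Pi$, they exhaust the possibilities. ∎

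In the next lemma, $1/0$ means $+\infty$.

**Lemma 4.** *Suppose that $Z_i$ carries a pencil without fixed components, of class $D$, with $d=D\cdot Y<\Delta/4$. Then $Z_{i+1}$ carries a pencil without fixed components whose degree $d'$ on $Y$ satisfies*

$$
1/d'\ \ge\ 1/d-2/\Delta .
$$

*Proof.* We work on $Z_{i+1}$. Let $H$ be the class of $Z_i$, and write $[Y]=H\Omega$, where $\Omega$ is a product of classes $H_1,H_2$. Put $\eta=H^2\Omega$. By Lemma 2, $\eta\ge\Delta$.

The pencil defines a map $\mathcal O^2\to\mathcal O_{Z_i}(D)$, surjective outside codimension three. Its kernel $E$ is reflexive of rank two, with $c_1(E)=-H$ and $c_2(E)\Omega=d$. Thus

$$
(c_1(E)^2-4c_2(E))\,\Omega=\eta-4d>0 .
$$

Bogomolov's inequality for nef polarizations states that a torsion-free sheaf of rank two, slope semistable with respect to $H\Omega$, has $(c_1^2-4c_2)\Omega\le0$ (Langer, 2004, Theorem 3.2). So $E$ contains a saturated line bundle $\mathcal O(-F)$ with $\phi:=F\cdot Y<\eta/2$.

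The quotient is $\mathcal I_C(F-H)$, with $C$ of codimension at least two. Computing $c_2$ and applying the Hodge index inequality, we get

$$
d\ \ge\ F(H-F)\Omega\ \ge\ \phi-\phi^2/\eta .
$$

The inclusion $\mathcal O(-F)\to\mathcal O^2$ is a pair of sections of $F$. Suppose they are both multiples of one section $\sigma$. Then $\sigma$ times a nonzero member of the given pencil vanishes on $Z_i$. Hence $F-H$ is effective and $\phi\ge\eta$, a contradiction.

So the two sections span a pencil. After removing its fixed part, its degree is $d'\le\phi$. If $\phi>0$, then

$$
\frac1d\le\frac1\phi+\frac1{\eta-\phi}\le\frac1{d'}+\frac2\Delta .
$$

If $\phi=0$, then $d'=0$ and there is nothing to prove. ∎

**Theorem 5.** *The critical curve of a general line has $\operatorname{gon}(Y)>\delta/m^4$.*

*Proof.* Suppose that $1/\operatorname{gon}(Y)>(2N+1)/\Delta$. Start from a pencil of least degree on $Y$, and apply Lemma 4 at each of the $N-3$ steps of the chain. The inverse of the degree stays above $7/\Delta$, so the lemma applies every time. We obtain a pencil on $Z$ of degree less than $\Delta/7$, contradicting Lemma 3. Therefore

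$$
\operatorname{gon}(Y)\ge\frac{\Delta}{2N+1}=\frac{2\delta}{m^2(m^2+m+1)}>\frac{\delta}{m^4}.\qquad∎
$$

## 4. From gonality to heights

A parameter chosen for one integer input need not come from a function on $Y$. This section deals with such parameters.

Here $Y$ is any smooth, projective, geometrically irreducible curve of genus $g$ over $\mathbb Q$, and $f:Y\to\mathbb P^1$ is a morphism of degree $\delta$ over $\mathbb Q$. We fix a positive integer $e$ with $e\le\operatorname{gon}(Y)$ and $2e<\delta$.

**Lemma 6.** *There is a finite list of line bundles of degree $g-1+\delta-e$ on $Y_{\overline{\mathbb Q}}$ with the following property. Let $y_1,\dots,y_\delta\in Y(\overline{\mathbb Q})$ be distinct, and let $t_1,\dots,t_\delta\in\overline{\mathbb Q}$ be distinct. For some $\mathcal L$ in the list, the map*

$$
H^0(\mathcal L)^2\to\bigoplus_i\mathcal L_{y_i},\qquad(\sigma,\sigma')\mapsto\big(\sigma(y_i)+t_i\sigma'(y_i)\big)_i
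$$

*is surjective.*

*Proof.* For a fixed $\mathcal L$, surjectivity is a Zariski open condition on $(y_i,t_i)_i$. By quasi-compactness, it suffices to find one $\mathcal L$ for each choice.

Put $F=\sum y_i$. Let $E$ be the kernel of the map $\mathcal O^2\to\mathcal O_F$ given by $(\alpha,\beta)\mapsto\alpha+t_i\beta$ at $y_i$. It has degree $-\delta$, and $E^\vee=E(F)$. We need $H^1(E\otimes\mathcal L)=0$. By Serre duality, this amounts to finding $\mathcal M$ of degree $g-1+e$ with $H^0(E\otimes\mathcal M)=0$.

Every line bundle $\mathcal A\subset E$ has degree at most $-e$. Indeed, it gives two sections of $\mathcal A^{-1}$. If they are independent, then $\deg\mathcal A^{-1}\ge\operatorname{gon}(Y)$. If they are proportional, they vanish at all but at most one of the $y_i$, because the $t_i$ are distinct.

The existence of $\mathcal M$ now follows from Raynaud (1982); we recall an argument. Suppose that every $\mathcal M$ admits a nonzero map $\mathcal M^{-1}\to E$. Its saturation is $\mathcal A=\mathcal M^{-1}(D)$, with $D$ effective of some degree $i$. The previous paragraph gives $i\le g-1$.

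The bundles $\mathcal M$ form a family of dimension $g$. So, for some $i$, the line subbundles $\mathcal A$ form a family of dimension at least $g-i\ge1$. Its tangent space is $H^0(\mathcal A^{-1}\otimes E/\mathcal A)$, and this line bundle has degree

$$
2(g-1-i)+2e-\delta<2(g-1-i).
$$

By Clifford's theorem it has fewer than $g-i$ independent sections, a contradiction. ∎

**Proposition 7.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $s$ be a positive integer with $f^{-1}(s)=\operatorname{Spec}\mathbb K$, where $\mathbb K$ is a field. Let $P\in\mathbb Z[T]$ be the primitive minimal polynomial of any generator $t$ of $\mathbb K$. Then*

$$
\log M(P)\ \ge\ \tfrac12\log|\operatorname{disc}\mathbb K|-(g-1+\delta-e+\varepsilon)\log s-C .
$$

*Proof.* Fix bases of sections for the line bundles of Lemma 6. Choose a finite set $\Sigma$ of rational primes outside which $Y$ has a smooth projective model, and these bundles and sections extend to it over their field of definition. Use the model metrics outside $\Sigma$. At the remaining places, fix metrics for which the basis sections have norm at most one.

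Let $(y_i,t_i)$ be the conjugates of the pair formed by the point of $f^{-1}(s)$ and $t$. Choose $\mathcal L$ as in Lemma 6. Among the vectors $(\sigma(y_i))_i$ and $(t_i\sigma(y_i))_i$, with $\sigma$ in the fixed basis, some $\delta$ have a nonzero determinant

$$
\Theta\in\mathcal L_{y_1}\otimes\dots\otimes\mathcal L_{y_\delta}.
$$

Work in a number field over which everything is defined. At every place $v$,

$$
\|\Theta\|_v\le C_v\prod_i\max(1,|t_i|_v),\tag{1}
$$

where $C_v=\delta!$ if $v$ is archimedean and $C_v=1$ otherwise.

We claim that one can take $C_v=|\operatorname{disc}\mathbb K|_v^{1/2}$ if $v$ lies over a prime $\ell\notin\Sigma$. The ring $\mathcal O_{\mathbb K}\otimes\mathbb Z_{(\ell)}$ is principal, so $t=\alpha/\beta$ with $\alpha,\beta$ coprime in it. The conjugates of $\beta$ satisfy $|\beta_i|_v^{-1}=\max(1,|t_i|_v)$.

The point of $f^{-1}(s)$ extends to the model. The pullback of $\mathcal L$ to the semilocal ring $\mathcal O_{\mathbb K}\otimes\mathcal O_v$ is free. After multiplying row $i$ by $\beta_i$, the columns of our determinant are thus the conjugates of $\delta$ elements of this ring. Such a determinant is divisible by $\sqrt{\operatorname{disc}\mathbb K}$. This proves the claim.

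The part of $\operatorname{disc}\mathbb K$ supported on $\Sigma$ is bounded in terms of $\Sigma$ and $\delta$. Taking logarithms in (1) and using the product formula, we obtain

$$
\tfrac12\log|\operatorname{disc}\mathbb K|\ \le\ \sum_ih_{\mathcal L}(y_i)+\delta h(t)+O(1).
$$

Heights on a curve are proportional to degrees, up to an arbitrarily small relative error and a constant (Hindry and Silverman, 2000, Part B). Since $f(y_i)=s$, this gives

$$
\sum_ih_{\mathcal L}(y_i)\le(\deg\mathcal L+\varepsilon)\log s+O(1).
$$

All constants depend only on $\varepsilon$ and on the finite list. The result follows from $\delta h(t)=\log M(P)$. ∎

**Proposition 8.** *Assume the $abc$ conjecture, and suppose that $f$ is unramified over infinity. Let $\varepsilon>0$. For a set of positive integers $s$ of density one, $f^{-1}(s)$ is the spectrum of a field, and all its generators satisfy $\log M(P)\ge(e-\varepsilon)\log s$.*

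*Proof.* The first assertion is Hilbert's irreducibility theorem.

Let $\Phi=\prod_b\Phi_b\in\mathbb Z[s]$ be a squarefree polynomial whose roots are the branch points, with $\Phi_b$ irreducible. Let $\delta-\rho_b$ be the number of preimages of a root of $\Phi_b$. By Riemann–Hurwitz,

$$
\sum_b\rho_b\deg\Phi_b=2g-2+2\delta .
$$

Outside a fixed finite set of primes, the cover is tame and its ramification and branch loci are étale over the base. At a ramification point above $\xi$, it has the étale local form $f-\xi=z^\mu$. If a prime $\ell$ outside this set divides $\Phi_b(s)$ exactly once, the fiber is therefore given locally by Eisenstein equations. Hence $\ell$ has exponent $\rho_b$ in $\operatorname{disc}\mathbb K$; compare Beckmann (1991).

Under $abc$, the upper density of the $s$ such that $\ell^2\mid\Phi(s)$ for some prime $\ell>\ell_0$ tends to zero as $\ell_0\to\infty$ (Granville, 1998; Poonen, 2003, Lemma 6.2). For a fixed $\ell$, the density of the $s$ with $\ell^i\mid\Phi(s)$ tends to zero as $i\to\infty$. So, on a set of density one, the exceptional and repeated primes contribute only $s^{o(1)}$ to $\Phi(s)$. On this set,

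$$
\log|\operatorname{disc}\mathbb K|\ge(2g-2+2\delta-o(1))\log s .
$$

Now apply Proposition 7. ∎

## 5. Complexity analysis

### 5.1. Height and number of bits

A polynomial of large height may have just one large coefficient. Real roots rule this out.

**Lemma 9.** *Let $P\in\mathbb Z[T]$ have degree $\delta$ and $R$ distinct real roots, with $P(0)\ne0$. Every nonzero multiple $q$ of $P$ in $\mathbb Z[T]$ has $\operatorname{ht}(q)\ge\log M(P)$. If $\deg q\le D$, then*

$$
\operatorname{bits}(q)\ \ge\ \frac{R^2}{64\,\delta}\log M(P)-O_D(1).
$$

*Proof.* The first claim follows from $\|q\|_2\ge M(q)\ge M(P)$.

For the second, divide $q$ by a power of $T$ and write $q=\sum a_iT^i=PQ$. The constant and leading coefficients of $P$ and $Q$ have absolute value at least one. We show that all real polynomials with these properties satisfy

$$
\prod_i\max(1,|a_i|)\ge C^{-1}\|P\|_2^{R^2/(64\delta)}
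$$

for some $C=C(D)$. This inequality is semialgebraic. If no $C$ works, the Tarski–Seidenberg principle gives a counterexample over the real Puiseux series, with $C$ infinitely large.

Let $\nu$ be the order of growth, that is, minus the valuation. For a root $t$, put $\lambda(t)=-\nu(t)$. Reversing the polynomials if necessary, we may assume that at least $R/2$ real roots of $P$ have $\lambda\ge0$.

Let $0=i_0<i_1<\cdots$ be the indices for which $(i,\nu(a_i))$ lies on the upper Newton polygon of $q$. Let $\sigma_l$ be the slope between $i_{l-1}$ and $i_l$. An edge of slope $\sigma$ carries the roots with $\lambda=\sigma$. If it passes through $w+1$ of these points, Descartes' rule for the edge polynomial shows that it carries at most $2w$ real roots. Hence $\sigma_l\ge0$ for $1\le l\le\lceil R/4\rceil$.

For these $l$, concavity gives $\nu(a_{i_l})\ge l\sigma_l$. We also have

$$
\nu(a_{i_l})\ \ge\ \nu(P(0))+\sum_{P(t)=0,\ \lambda(t)>\sigma_l}\lambda(t)\ \ge\ \nu(\|P\|_2)-\delta\sigma_l .
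$$

Together, these give $\nu(a_{i_l})\ge\frac{l}{l+\delta}\,\nu(\|P\|_2)$. The sum over $l$ is at least $\frac{R^2}{64\delta}\nu(\|P\|_2)$, contradicting the choice of the counterexample. ∎

### 5.2. Lower bounds for the output representation

For an input $a$, let $R(a)$ be its number of real critical points of rank $p$. We consider the inequalities

$$
\deg q\ge\delta,\qquad \operatorname{ht}(q)\ge\frac{\delta}{m^4}\log B,\qquad \operatorname{bits}(q)\ge\frac{R(a)^2}{64\,m^4}\log B.\tag{2}
$$

**Theorem 10.** *Fix $(m,n,p)$ with $\delta\ge3$, and fix an algebraic algorithm. The following holds for all but a proportion $o(1)$, as $B\to\infty$, of the integer inputs with entries in $[-B,B]$. If the output parametrizes a set containing a critical point of rank $p$, then it satisfies (2).*

*Proof.* Up to clearing denominators, every output is the specialization of one of finitely many lists $(q,q_0,\dots,q_n)\subset\mathbb Q(a)[T]$. Fix one such list. The inputs at which it parametrizes a set containing a critical point form a constructible set. If this set is not Zariski dense, it has density zero and we discard it.

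Otherwise the list has the same property over $\overline{\mathbb C(a)}$. The $\delta$ critical points are conjugate, so they all belong to the parametrized set. Their parameters are the roots of a factor $P$ of $q$ of degree $\delta$. This factor is defined over $\mathbb Q(a)$ and irreducible over $\mathbb C(a)$. Scale it so that its coefficients are coprime elements of $\mathbb Z[a]$, and let $d$ be their largest total degree.

Restrict $P$ to a general line of inputs. The equation $P(a(s),T)=0$ defines a curve birational to $Y$, together with possible vertical lines. On $Y$, the function $T$ is nonconstant because $\delta>1$. Its degree is at most $\deg_sP(a(s),T)\le d$. By Theorem 5,

$$
d\ge\operatorname{gon}(Y)>\delta/m^4 .
$$

Fix $\varepsilon>0$. A coefficient of degree $d$ has absolute value at least $B^{d-\varepsilon}$ at almost all inputs.

We next bound the content of $P(a,T)$. Choose two relatively prime integer combinations of the coefficients of $P$. By Poonen (2003, Lemma 5.1), the upper density of the inputs at which they share a prime factor larger than $\ell_0$ tends to zero as $\ell_0\to\infty$. High powers of each smaller prime are rare as well. So the content is at most $B^\varepsilon$ for almost all inputs.

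The primitive part $P_a$ of $P(a,T)$ therefore satisfies

$$
\log M(P_a)\ge(d-2\varepsilon)\log B-O(1).
$$

For $a$ outside a hypersurface, $P_a$ has degree $\delta$, does not vanish at zero, and divides the output polynomial. It has $R(a)$ real roots, since the parametrization is injective and commutes with complex conjugation. Take $\varepsilon$ small and apply Lemma 9. The strict inequality $d>\delta/m^4$ absorbs the error terms. ∎

The next result makes no assumption on how the parametrization was found.

**Theorem 11.** *Assume the $abc$ conjecture. Fix $(m,n,p)$ with $\delta\ge3$, a general line $a(s)$ with integer coefficients as in Section 2.3, and an integer $D$. For a set of positive integers $s$ of density one, the following holds with $B=s$.*

*Every rational parametrization of a set containing a critical point of rank $p$ of $a(s)$ satisfies the first two inequalities in (2). It satisfies the third if $\deg q\le D$.*

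*Proof.* Put $e=\min(\operatorname{gon}(Y),\lceil\delta/2\rceil-1)$. Theorem 5 and $\delta\ge3$ give $e>\delta/m^4$. Take $s$ as in Proposition 8, and let $\mathbb K$ be the field of the fiber.

A critical point $x$ of $a(s)$ generates a field isomorphic to $\mathbb K$. Its parameter $t$ generates the same field: by injectivity, every automorphism of $\overline{\mathbb Q}$ fixing $x$ also fixes $t$. The primitive minimal polynomial $P$ of $t$ thus has degree $\delta$, divides $q$, and has $R(a(s))$ real roots. By Proposition 8, $\log M(P)\ge(e-\varepsilon)\log s$. We conclude by Lemma 9. ∎

### 5.3. An upper bound

The optimal value is a nearly best parameter. The construction below is classical; the form $\Psi$ defines a coisotropic hypersurface in the sense of Kohn (2021).

**Proposition 12.** *There are $q,q_0,\dots,q_n\in\mathbb Z[a][T]$, with $\deg_Tq=\delta$, that parametrize the critical points of rank $p$ of a general input. Their heights at inputs with entries in $[-B,B]$ are at most $(n+1)\delta\log B+O_{m,n}(1)$.*

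*Proof.* Consider the $n$-dimensional subspaces $V\subset\mathbb S$ with $Z(V,V)\ne\emptyset$. They form a proper irreducible subvariety of their Grassmannian. A general line $\{U\subset V\subset L\}$ meets it exactly in the spaces $U+\mathbb CX$ given by the points of $Z(U,L)$. So it is a hypersurface, defined by an integer form $\Psi$ of degree at most $\delta$ in the Plücker coordinates.

The subspace

$$
V_T=\Big\{\sum_{i=0}^nx_iA_i\ :\ \sum_{i=1}^nc_ix_i=Tx_0\Big\}
$$

has Plücker coordinates of degree $n$ in $A$ and degree one in $(c,T)$. Put $q(T)=\Psi(V_T)$. Its coefficients have degree at most $(n+1)\delta$ in $a$. For general $a$, its roots are the critical values $c^Tx$.

Along a local branch $x(c)$ of critical points, criticality gives $\partial(c^Tx(c))/\partial c_i=x_i$. Distinct branches therefore have distinct value functions, and $q$ has $\delta$ simple roots. Differentiating the identity $q(c^Tx(c))=0$ shows that we can take $q_0=\partial q/\partial T$ and $q_i=-\partial q/\partial c_i$. ∎

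## 6. Programs with many real critical points

Call a critical point *regular* if $\mathcal D_p$ is cut out transversally there and $c^Tx$ has nondegenerate Hessian on $\mathcal D_p$. Regular real critical points persist under small real perturbations of the input, and so does their optimality.

**Proposition 13.** *Fix the corank $k=m-p$.*

1. *If $n=\binom{k+1}2$, some real input has $\delta$ regular real critical points, one of them optimal.*
2. *Suppose that a real input of size $m$ in $n$ variables, with $c\neq0$, has $R$ regular real critical points, one of them optimal. For every $d\ge1$, some real input of size $m+2d$ in $n+1$ variables has $2dR$ regular real critical points of corank $k$, one of them optimal.*

*Proof.* For Point 1 we use a Gröbner degeneration, as in Sottile (2011). The number $\delta$ is now the degree of the variety of symmetric matrices of rank at most $p$, whose codimension is $n$.

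By Conca (1994), for a diagonal term order, the initial ideal of this variety is squarefree and generated by diagonal terms of $(p+1)$-minors. A real one-parameter scaling of the entries thus degenerates the variety to a reduced union of $\delta$ coordinate subspaces. One of them is $\Lambda=\{X:X_{ij}=0\text{ for }i,j>p\}$. We choose the scaling so that the leading principal minors also degenerate to their diagonal terms.

Take a general real subspace $L$ of dimension $n+1$ meeting $\Lambda$ in a matrix with $X_{11},\dots,X_{pp}>0$. It meets the union in $\delta$ transversal real points. Near the limit, the rescaled $L$ therefore meets the original variety in $\delta$ transversal real points. One of them has its first $p$ leading minors positive, so it is positive semidefinite of rank $p$.

Choose this matrix as $A_0$, and complete it to a general basis of the rescaled $L$. Put $c_i=\langle A_i,W\rangle$, where $W\succeq0$ has rank $k$ and $A_0W=0$. All $\delta$ points are regular critical points, and $x=0$ is optimal.

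For Point 2, choose a real vector $v$ with $v^TWv\ne0$ for each of the $R$ multipliers. Put $\lambda_l(y)=y-l$ for $1\le l\le d$, and $\lambda_l(y)=l-y$ for $d<l\le2d$. Consider the objective $c^Tx+y$ and the matrix

$$
\begin{pmatrix}A(x)&\varepsilon v\mathbf 1^T\\ \varepsilon\mathbf 1v^T&\operatorname{diag}(\lambda_1(y),\dots,\lambda_{2d}(y))\end{pmatrix}.
$$

Its Schur complement is $A(x)-u\,vv^T$, where $u=\varepsilon^2\sum_l1/\lambda_l(y)$.

Each given critical point continues to a regular critical point of $A(x)-u\,vv^T$ for small $u$. Its value $\psi(u)$ satisfies $\psi'(0)=v^TWv$. A nondegenerate critical point of $y+\psi(u(y))$ then gives a regular critical point of the new input. For $y=l+\varepsilon\eta$, with $\eta$ in a compact set avoiding zero,

$$
y+\psi(u(y))=l+\psi(0)+\varepsilon\big(\eta\pm\psi'(0)/\eta\big)+O(\varepsilon^2),
$$

where the sign is $+$ exactly when $l\le d$. For $d$ of the $2d$ values of $l$, the term in parentheses has two nondegenerate real critical points. For small $\varepsilon>0$ we obtain $2dR$ points in total.

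The optimal point has $\psi'(0)>0$. Take $l=d$ and $\eta>0$, so that all the $\lambda_i(y)$ are positive. The new matrix is then positive semidefinite. Its multiplier is the lift, through the Schur complement, of a positive semidefinite matrix of rank $k$ close to $W$. So this point is optimal. ∎

**Corollary 14.** *Consider an algebraic algorithm which, on general inputs of $(\mathrm{SDP})_r$ having a minimizer, parametrizes a set containing one. As $B\to\infty$, each of the following bounds holds on a positive proportion of the inputs with entries in $[-B,B]$.*

1. *If $n=\binom{m-p+1}2$, $p\le r$ and $\delta\ge3$, then $\operatorname{bits}(q)\ge\delta^2\log B/(64m^4)$.*
2. *If $\binom{m-r+1}2\le n$ and $m$ is large in terms of $n$, then $\operatorname{bits}(q)\ge\kappa_n\,m^{2n-4}\log B$, where $\kappa_n>0$ depends only on $n$.*

*Under $abc$, the same bounds hold with $B=s$ for all parametrizations of bounded degree containing a minimizer, at almost all positive integer points of suitable lines.*

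*Proof.* For Point 1, take the input of Proposition 13(1).

For Point 2, put $k=\max(1,m-r)$, $n_0=\binom{k+1}2$ and $d=\lfloor m/(4n)\rfloor$. Start from Proposition 13(1) in size $m_0=m-2d(n-n_0)\ge m/2$. By Harris and Tu (1984), it gives

$$
\prod_{i=0}^{k-1}\binom{m_0+i}{k-i}\Big/\binom{2i+1}{i}=\Omega_n(m^{n_0})
$$

real critical points. Applying Proposition 13(2) $n-n_0$ times gives $\Omega_n(m^n)$ of them, in size $m$ and in $n$ variables.

In both cases these points persist on an open set of inputs, stable under positive rescaling. This set contains a positive proportion of the integer inputs. On its general members, the optimal critical point is the unique minimizer, so the algorithm must return it. Now apply Theorem 10.

For the last assertion, take a general line whose input $(A,c)$ at infinity lies in this open set. Rescaling $A_0$ or $c$ by a positive number preserves real and optimal critical points. So the same properties hold at $a(s)$ for large $s$, and Theorem 11 applies. ∎

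## 7. Final remarks

For fixed $n$, Corollary 14 shows that an algebraic algorithm returning an integer parametrization cannot lower the exponent $2n$ of Naldi's method by more than an additive constant in bit complexity. Under $abc$, a search for a better generator of the number field does not lower the height bound either. A substantially faster exact method would have to change the representation of its output.

Two restrictions remain. First, we could not remove $abc$ from Theorem 11. Some lower bound on discriminants is unavoidable there, since a field with a real embedding has a generator of Mahler measure at most $|\operatorname{disc}\mathbb K|^{1/2}$ (Vaaler and Widmer, 2013).

Second, the degree and height bounds hold throughout the Pataki range when $\delta\ge3$, whereas the bound on the number of bits is quadratic in the number of *real* critical points. We do not know whether all $\delta$ critical points can be real for every $(m,n,p)$.
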